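\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\EM}{\widehat{\mathcal{M}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OMCP}{\textsc{OMCP}}
\newcommand{\POMCP}{\textsc{P-OMCP}}
\newcommand{\UEOPL}{\textsf{UEOPL}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\LCP}{LCP}

\begin{document}

\title{An Exponential Lower Bound for the\\ Oriented Matroid Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Todd extended Lemke's algorithm to the \textsc{Oriented Matroid Complementarity Problem} (\OMCP). It finds a solution in every extension of a \emph{strictly semimonotone} oriented matroid, a class that includes the P-matroids. We prove that every algorithm for this task, even a randomized or quantum one, needs $2^{\Omega(n)}$ calls to the circuit oracle. The underlying oriented matroid can be known in advance and given by an integer matrix that differs from a triangular P-matrix in two rows. For real right-hand sides, $O(n^3)$ calls suffice for the same matrix. The proof glues realizable extensions into one extension that evaluates arbitrary Boolean functions.

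It follows that a total search version of the P-matroid problem \POMCP{} has exponential query complexity. In this version, only sign-reversing circuits of the kind found by Lemke's algorithm count as violations. If all sign-reversing circuits count, we show that the problem lies in \UEOPL, which answers a question of Borzechowski and Weber. We do not obtain a superpolynomial bound under the P-matroid promise itself.
\end{abstract}

\section{Introduction}
Many algorithms for linear optimization problems use only the signs of certain determinants of their input. Such algorithms usually also run on oriented matroids, which keep these signs and discard the numbers. Most oriented matroids do not come from a matrix, and it is natural to ask whether the additional instances make a problem harder. We study this question for complementarity problems.

In the \textsc{Oriented Matroid Complementarity Problem} (\OMCP), introduced by Todd~\cite{todd}, we have oracle access to an extension of an oriented matroid $\M$ by an element $q$. We look for a non-negative complementary circuit that contains $q$. Here $\M$ plays the role of the matrix of a linear complementarity problem (LCP), and $q$ that of the right-hand side. If $\M$ is strictly semimonotone, a solution always exists. If $\M$ is even a P-matroid, the solution is unique, and we speak of the \POMCP.

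Borzechowski and Weber~\cite{bw} point out that neither a polynomial-time algorithm nor a superpolynomial lower bound is known for the \POMCP. They prove that deterministic algorithms need $n$ queries if they access the input only through the associated unique sink orientation (USO). They also make the problem total by accepting \emph{violations}, that is, certificates that $\M$ is not a P-matroid. The most natural violation is a sign-reversing circuit. To place their problem in the class \UEOPL, they need two further types of violations, and they leave open whether these can be converted efficiently into the first.

Our main result, Theorem~\ref{thm:main}, is that the \OMCP{} on strictly semimonotone oriented matroids requires exponentially many queries. The algorithm may query arbitrary bases, complementary or not, and it may know $\M$. To our knowledge, this is the first superpolynomial query lower bound for a class of \OMCP{}s in which every extension has a solution.

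The adversary of~\cite{bw} composes lexicographic extensions. If $\M$ is given by a matrix, this only produces real right-hand sides, and then polynomially many queries suffice (Lemma~\ref{lem:real}). We instead let every cocircuit of $\M$ see its own right-hand side, depending on the elements on which it vanishes. A small gadget ensures that these choices fit together. With it, an extension can hold the truth tables of arbitrary Boolean functions, and a solution of the \OMCP{} is a fixed point of a piecewise linear network that calls these functions (Theorem~\ref{thm:simulation}).

For the \POMCP, this gives an exponential lower bound for the total version whose violations are the sign-reversing circuits that are non-negative on one half of the ground set. We also answer the question of Borzechowski and Weber: both of their additional violations can be converted into a sign-reversing circuit with $O(n^2)$ queries (Theorem~\ref{thm:convert}).

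We fall short of a superpolynomial lower bound for the promise problem \POMCP, and for the total version defined in~\cite{bw}. Almost all principal minors of our matrices equal $1$, but they are not P-matrices. Lemma~\ref{lem:limit} shows where our construction stops working for P-matrices.

\subsection{Related Work}
Exponential oracle lower bounds are known for many decision problems on matroids~\cite{jk} and for some on oriented matroids, see for example~\cite{hsw}. They typically hide one exceptional set in an instance that otherwise has no witness. This approach is not available when every instance has a solution.

For general USOs, Balig\'acs, Disser, and Mosis~\cite{bdm} recently proved a lower bound of $n^{\Omega(\log n)}$ queries, and Batziou, Fearnley, Hollender, and Savani~\cite{bfhs} proved an almost cubic one. Their instances are not known to come from oriented matroids.

LCPs can express fixed points of explicitly given piecewise linear circuits. Mehta~\cite{mehta} used such an encoding, with a triangular matrix modified in constant rank, to prove \textsf{PPAD}-hardness for games of constant rank. This is the earlier construction closest to ours. We also use the averaging technique of Daskalakis, Goldberg, and Papadimitriou~\cite{dgp}, with samples on a line as in~\cite{cdt}. What we add are the oracle gates, which make the lower bound unconditional.

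For real matrices, Gordon and Shu~\cite{gs} studied conversions between certificates that a matrix is not a P-matrix. Our conversion uses only signs. It follows the induction of Gale and Nikaid\^o~\cite{gn}.

\subsection{Paper Overview}
Section~\ref{sec:prelim} collects the definitions and known facts that we need. In Section~\ref{sec:glue} we glue realizable extensions and simulate networks with oracle gates. Section~\ref{sec:lower} contains the lower bound and compares it with the realizable case. In Section~\ref{sec:total} we treat the total search versions of the \POMCP.

\section{Preliminaries}\label{sec:prelim}
\subsection{Oriented Matroids}
We follow the book of Bj\"orner et al.~\cite{book}. For a basis $B$ and an element $e\notin B$, the \emph{fundamental circuit} $C(B,e)$ is the unique circuit with support in $B\cup\{e\}$ that is positive on $e$. All extensions preserve the rank.

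An extension of $\M$ by an element $q$ is described by its \emph{localization} $\sigma$, which assigns to each cocircuit of $\M$ the sign that it receives on $q$. Las Vergnas~\cite{lv} showed that localizations can be composed: if we replace the zeros of one localization by the values of another, we again get a localization. Composing with the lexicographic extension defined by a basis removes all zeros. We call an extension \emph{non-degenerate} if its localization has no zeros. Every circuit containing $q$ then consists of $q$ and an entire basis.

Suppose that $\M$ is realized by vectors $a_e$ that span $\R^n$, where $n\ge2$. We say that $y\in\R^n$ \emph{vanishes} on $e$ if $y\cdot a_e=0$. A \emph{cocircuit vector} is a non-zero $y$ that vanishes on $n-1$ independent elements. Up to positive scaling, these vectors correspond to the cocircuits of $\M$, so we regard localizations as functions on them. The extension by the vector $-b$ has the localization $y\mapsto-\sign(y\cdot b)$. A \emph{line} is a two-dimensional subspace that consists of all vectors vanishing on some set of elements. Every cocircuit vector lies on a line.

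By a theorem of Las Vergnas, a signature of the cocircuits is a localization if it is one on every contraction of rank two. We need the following special case.

\begin{lemma}[{\cite{lv}, \cite[Theorem 7.1.8]{book}}]\label{lem:local}
Let $\sigma$ assign a sign to every cocircuit vector. Suppose that for every line $\Lambda$ there is a vector $b_\Lambda\in\R^n$ with $\sigma(y)=-\sign(y\cdot b_\Lambda)$ for all cocircuit vectors $y\in\Lambda$. Then $\sigma$ is a localization.
\end{lemma}

For a basis $B$ of $\M$ and $e\in B$, let $y^{B,e}$ be the cocircuit vector that vanishes on $B\setminus\{e\}$ and has $y^{B,e}\cdot a_e=1$. Then $y^{B,e}\cdot b$ is the coefficient of $a_e$ when $b$ is written in the basis $B$. As in~\cite{bw}, orthogonality of circuits and cocircuits gives
\begin{equation}\label{eq:fund}
C(B,q)_e=-\sigma(y^{B,e}).
\end{equation}

We also use the ratio test of the simplex method, which is valid in all oriented matroids.

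\begin{lemma}[Bland~\cite{bland}]\label{lem:ratio}
Let $B$ be a basis, let $q,f\notin B$ be distinct, and let $W=\pm C(B,f)$. Let $R\subseteq B$, and let $\tau_e\in\{-,+\}$ be signs with $C(B,q)_e\in\{0,\tau_e\}$ for all $e\in R$. Suppose that $W_h=-\tau_h$ for some $h\in R$. Then such an $h$ can be chosen so that $Z=C((B\setminus\{h\})\cup\{f\},q)$ satisfies $Z_f\in\{0,W_f\}$ and $Z_e\in\{0,\tau_e\}$ for all $e\in R$.
\end{lemma}
\begin{proof}
The restriction to $B\cup\{f,q\}$ has a dual of rank two, so it is realizable. In a realization, add to the dependency $C(B,q)$ the largest non-negative multiple of $W$ that preserves the sign conditions on $R$. Let $h$ be an element that prevents a further increase.
\end{proof}

\subsection{The OMCP}
Let $\M$ have the ground set $S\cup T$, where $S=\{s_1,\dots,s_n\}$ and $T=\{t_1,\dots,t_n\}$. A set or circuit is \emph{complementary} if it contains no pair $\{s_i,t_i\}$. Given an extension $\EM$ of $\M$ by $q$, the \OMCP{} asks for a complementary circuit that is positive on $q$ and nowhere negative. The input is accessed through a \emph{circuit oracle}. On a query $(B,e)$, it returns $C(B,e)$ or reports that $B$ is not a basis of $\EM$.

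\begin{definition}
A circuit $Z$ of $\M$ is \emph{sign-reversing} if $Z_{s_i}Z_{t_i}\le0$ for all $i$. It is \emph{semipositive} if $Z_{t_i}\ge0$ for all $i$. Suppose that $S$ is a basis. Then $\M$ is a \emph{P-matroid} if it has no sign-reversing circuit, and \emph{strictly semimonotone} if it has no semipositive sign-reversing circuit.
\end{definition}

For $M\in\R^{n\times n}$, let $\M(M)$ be the oriented matroid of the columns of $[I,\,-M]$. It is a P-matroid, or strictly semimonotone, exactly if $M$ is a P-matrix, or a strictly semimonotone matrix~\cite{cps}. The extension by the vector $-b$ describes the problem $\LCP(M,b)$ of finding $w,z\ge0$ with $w-Mz=b$ and $w\cdot z=0$.

The next lemma is the outcome of Todd's version of Lemke's algorithm~\cite{todd}. We include the argument to obtain the exact form that we use.

\begin{lemma}\label{lem:lemke}
If $S$ is a basis, then $\M$ has a semipositive sign-reversing circuit, or there is a complementary basis $B\subseteq S\cup T$ such that $C(B,q)$ solves the \OMCP.
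\end{lemma}
\begin{proof}
Extend $\EM$ lexicographically by an element $d$ such that $D=C(S,d)$ is positive on all of $S$. Then make $q$ non-degenerate by composition. This changes only zero entries of the circuits $C(B,q)$, so it suffices to treat the new instance. Call a complementary basis $B\subseteq S\cup T\cup\{d\}$ \emph{feasible} if $C(B,q)\ge0$. We may assume that every feasible basis contains $d$, since otherwise we have a solution.

A feasible basis $B$ then misses both elements of exactly one pair. Let $f$ be one of them. If $C(B,f)\ge0$, we call $(B,f)$ a \emph{ray}. Otherwise, the ratio test leads to another feasible basis. By non-degeneracy this step is unique, and it is reversed by entering the element that left. Hence the number of rays is even. As $S$ is not feasible and $D$ is positive, a realization of the restriction to $S\cup\{d,q\}$ shows that exactly one ray has $B\cup\{f\}=S\cup\{d\}$. So there is another ray. It gives a non-negative complementary circuit $W\ne D$ that does not contain $q$.

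If $W_d=0$, let $Z=W$. Otherwise, obtain $Z$ by eliminating $d$ between $W$ and $-D$. In both cases, $Z$ is positive only where $W$ is, and negative only on $S$. Thus $Z$ is semipositive and sign-reversing.
\end{proof}

\section{Gluing Realizable Extensions}\label{sec:glue}
In this section we show that one extension of a fixed realizable oriented matroid can evaluate arbitrary Boolean functions. We write $\clip(x)=\min\{1,\max\{0,x\}\}$.

\begin{definition}
A \emph{network} consists of gates $1,\dots,m$ of two kinds. An \emph{affine gate} $i$ comes with an affine function $\ell_i\colon\R^m\to\R$ with integer coefficients. An \emph{oracle gate} $g$ comes with a list of distinct input gates. Each pair $(g,j)$ of an oracle gate and one of its inputs is a \emph{wire} of $g$. Cyclic dependencies are allowed.

Let $F=(F_g)$ assign to each oracle gate a Boolean function of its inputs. A point $x\in[0,1]^m$ is a \emph{fixed point for $F$} if
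\begin{itemize}
\item $x_i=\clip(\ell_i(x))$ for every affine gate $i$, and
\item $x_g=F_g(x_{j_1},\dots,x_{j_k})$ for every oracle gate $g$ whose inputs $j_1,\dots,j_k$ all have values in $\{0,1\}$.
\end{itemize}
\end{definition}

We fix a network and build a family of LCPs with a common matrix. They have two indices $i,i'$ for every gate $i$, and three indices $(\pi,-1),(\pi,0),(\pi,1)$ for every wire $\pi$. Let $n$ be the number of indices, and let $K=64^n$. Every wire has two \emph{offsets} $u_\pi\in(\frac13,\frac23)$ and $v_\pi\in(0,\frac13)$, which we choose below. For a vector $\gamma$ with one bit $\gamma_g$ per oracle gate, define the affine map $L\colon\R^n\to\R^n$ by
\begin{align*}
L_i(z)&=1-z_{i'} &&\text{for every gate } i,\\
L_{i'}(z)&=1-\ell_i(z_1,\dots,z_m) &&\text{for every affine gate } i,\\
L_{g'}(z)&=1-\gamma_g+K\sum_{\pi\text{ wire of }g}\bigl(z_{\pi,-1}-2z_{\pi,0}+z_{\pi,1}\bigr) &&\text{for every oracle gate } g,\\
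L_{\pi,p}(z)&=z_j-u_\pi-p\,v_\pi &&\text{for } \pi=(g,j),\ p\in\{-1,0,1\}.
\end{align*}
Define $M$ and $b(\gamma)$ by $Mz+b(\gamma)=z-L(z)$. The solutions of $\LCP(M,b(\gamma))$ are then given by the vectors $z$ with
\begin{equation}\label{eq:max}
z=\max\{0,L(z)\}.
\end{equation}
The matrix $M$ is integral and depends neither on $\gamma$ nor on the offsets. Let $\M=\M(M)$.

\begin{lemma}\label{lem:semi}
$\M$ is strictly semimonotone.
\end{lemma}
\begin{proof}
A semipositive sign-reversing circuit gives a non-zero $z\ge0$ such that $(Mz)_k\le0$ whenever $z_k>0$. So $z_k>0$ is possible only if the linear part of $L_k$ is positive at $z$. For a gate $i$, this linear part is $-z_{i'}\le0$, so $z_i=0$. The linear parts of all $L_{\pi,p}$ therefore vanish at $z$, so $z_{\pi,p}=0$. Now the linear parts of all $L_{i'}$ vanish as well. Thus $z=0$, a contradiction.
\end{proof}

The idea behind the wires is as follows. If $z_j\in\{0,1\}$, then the second difference $z_{\pi,-1}-2z_{\pi,0}+z_{\pi,1}$ is zero, so the wire has no effect on the values. It only records the bit $z_j$ in the basis. We want $\gamma_g$ to depend on these recorded bits. Where the record of a bit is ambiguous, the large factor $K$ will make $\gamma_g$ irrelevant.

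For a wire $\pi$, let $E^0_\pi\subseteq S$ consist of the three elements $s_{\pi,p}$, and let $E^1_\pi\subseteq T$ consist of the three elements $t_{\pi,p}$.

\begin{lemma}\label{lem:offsets}
The offsets can be chosen such that the following holds. Let $\pi$ be a wire of $g$, and let $y$ be a cocircuit vector with $y_{g'}\ne0$ that vanishes on an element of $E_\pi^0$ and on an element of $E_\pi^1$. Then $|y\cdot b(\gamma)|>|y_{g'}|$ for every $\gamma$.
\end{lemma}
\begin{proof}
Choose all offsets independently and uniformly from their intervals. Fix $\pi$, $y$, and $\gamma$ as in the statement, and abbreviate $y_{\pi,p}$ to $y_p$. Let $(\beta_{-1},\beta_0,\beta_1)=(1,-2,1)$ and $r_p=y_p/\beta_p$. The variable $z_{\pi,p}$ occurs only in $L_{g'}$. Hence $y$ vanishes on $s_{\pi,p}$ exactly if $r_p=0$, and on $t_{\pi,p}$ exactly if $r_p=Ky_{g'}$. By assumption, two of the numbers $r_p$ thus differ by $K|y_{g'}|$.

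Put $U=y_{-1}+y_0+y_1$ and $V=y_1-y_{-1}$. We have
\[
r_1-r_{-1}=V,\qquad r_1-r_0=\tfrac12(U+V),\qquad r_{-1}-r_0=\tfrac12(U-V).
\]
It follows that $\max\{|U|,|V|\}\ge K|y_{g'}|$. Since $b(\gamma)_{\pi,p}=u_\pi+p\,v_\pi$, the number $y\cdot b(\gamma)$ equals $Uu_\pi+Vv_\pi$ plus terms that are independent of $u_\pi$ and $v_\pi$. Condition on all offsets except the one of these two whose coefficient is larger in absolute value. Then $y\cdot b(\gamma)$ is uniform on an interval of length at least $K|y_{g'}|/3$. The probability that $|y\cdot b(\gamma)|\le|y_{g'}|$ is therefore at most $6/K$.

The cocircuit vectors do not depend on the offsets, and up to scaling there are at most $4^n$ of them. There are at most $n$ wires and at most $2^n$ vectors $\gamma$. The lemma follows because $6n\,8^n/K<1$.
\end{proof}

We fix such offsets, together with Boolean functions $F=(F_g)$.

\begin{definition}
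An \emph{address} $\alpha$ assigns a bit $\alpha_\pi$ to every wire $\pi$. We write $b^\alpha=b(\gamma)$, where $\gamma_g$ is the value of $F_g$ on the bits of the wires of $g$. A vector $y$ is \emph{compatible} with $\alpha$ if, for every oracle gate $g$ with $y_{g'}\neq0$ and every wire $\pi$ of $g$, it vanishes on an element of $E_\pi^{\alpha_\pi}$.
\end{definition}

\begin{lemma}\label{lem:welldefined}
If a cocircuit vector $y$ is compatible with $\alpha$ and with $\alpha'$, then $\sign(y\cdot b^\alpha)=\sign(y\cdot b^{\alpha'})$.
\end{lemma}
\begin{proof}
We pass from $b^\alpha$ to $b^{\alpha'}$ by changing one bit $\gamma_g$ at a time. Such a step changes $y\cdot b(\gamma)$ by $\pm y_{g'}$, so assume that $y_{g'}\ne0$. As $\gamma_g$ has to be changed, $\alpha$ and $\alpha'$ differ on some wire $\pi$ of $g$. Then $y$ vanishes on an element of $E^0_\pi$ and on an element of $E^1_\pi$. By Lemma~\ref{lem:offsets}, the step does not change the sign.
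\end{proof}

\begin{lemma}\label{lem:line}
For every line $\Lambda$ there is an address that is compatible with all vectors in $\Lambda$.
\end{lemma}
\begin{proof}
Let $\Lambda$ consist of the vectors that vanish on the set $H$, and let $\pi=(g,j)$ be a wire. If $H$ meets $E^0_\pi\cup E^1_\pi$, choose $\alpha_\pi$ such that $H$ meets $E_\pi^{\alpha_\pi}$.

Otherwise, consider the vectors that are supported on the three indices of $\pi$ and have coordinate sum zero. The three functions $L_{\pi,p}$ have the same linear part, so these vectors vanish on all elements outside $E^0_\pi\cup E^1_\pi$. They form a two-dimensional subspace of $\Lambda$, and hence all of $\Lambda$. In this case $y_{g'}=0$ on $\Lambda$, and we may choose $\alpha_\pi$ arbitrarily.
\end{proof}

\begin{theorem}\label{thm:simulation}
For every choice of $F$, the strictly semimonotone oriented matroid $\M$ has a non-degenerate extension $\EM_F$ with the following properties.
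\begin{enumerate}
\item[(a)] A query to the circuit oracle of $\EM_F$ can be answered with at most $n+1$ evaluations of each $F_g$.
\item[(b)] From any solution of the \OMCP{} on $\EM_F$, a fixed point for $F$ can be computed with one evaluation of each $F_g$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:line}, every cocircuit vector $y$ is compatible with some address $\alpha$. Number the indices from $1$ to $n$, and let $-\sigma(y)$ be the sign of the first non-zero entry of
\[
(y\cdot b^\alpha,\;y_1,\dots,y_n).
\]
By Lemma~\ref{lem:welldefined}, this does not depend on the choice of $\alpha$. On a line, we may use the same address $\alpha$ for all cocircuit vectors. There we have $\sigma(y)=-\sign\bigl(y\cdot(b^\alpha+(\varepsilon,\varepsilon^2,\dots,\varepsilon^n))\bigr)$ for small enough $\varepsilon>0$. By Lemma~\ref{lem:local}, $\sigma$ is a localization. It has no zeros, and we let $\EM_F$ be the extension that it describes.

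To prove (a), note that the answer to a query $(B,e)$ with $|B|=n$ is determined by the values of the chirotope on the $n+1$ subsets of $B\cup\{e\}$ of size $n$. Each of these values is determined by $M$ and at most one value of $\sigma$. Compatibility does not depend on $F$, so a value of $\sigma$ costs one evaluation of each $F_g$.

To prove (b), take a solution. By non-degeneracy, it equals $C(B,q)$ for a complementary basis $B$. For each wire $\pi$, this basis contains exactly three elements of $E^0_\pi\cup E^1_\pi$. Choose $\alpha_\pi$ such that at least two of them lie in $E^{\alpha_\pi}_\pi$. Then every vector $y^{B,e}$ is compatible with $\alpha$, and \eqref{eq:fund} gives $y^{B,e}\cdot b^\alpha\ge0$ for all $e\in B$. Thus the basic solution $(w,z)$ of $B$ solves $\LCP(M,b^\alpha)$, and $z$ satisfies \eqref{eq:max}.

We claim that $x=(z_1,\dots,z_m)$ is a fixed point. Every gate has $z_i=\max\{0,1-z_{i'}\}\in[0,1]$. An affine gate has $z_{i'}=\max\{0,1-\ell_i(x)\}$, and so $z_i=\clip(\ell_i(x))$. Now let $g$ be an oracle gate whose inputs have values in $\{0,1\}$, and let $\pi=(g,j)$ be one of its wires. Recall that $0<u_\pi+p\,v_\pi<1$ for all three values of $p$.
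\begin{itemize}
\item If $z_j=0$, then $z_{\pi,p}=0$ and $w_{\pi,p}>0$ for all $p$. Hence $E^0_\pi\subseteq B$.
\item If $z_j=1$, then $z_{\pi,p}=1-u_\pi-p\,v_\pi>0$ for all $p$. Hence $E^1_\pi\subseteq B$.
\end{itemize}
In both cases, $\alpha_\pi=z_j$ and $z_{\pi,-1}-2z_{\pi,0}+z_{\pi,1}=0$. It follows that $z_{g'}=1-\gamma_g$ and $z_g=\gamma_g$, where $\gamma_g$ is the value of $F_g$ on the values of the inputs of $g$.
\end{proof}

\section{Constructions Based on Oracle Gates}\label{sec:lower}
We now build a network whose fixed points solve the search problem behind Sperner's lemma. Let $N=2^k$ and $\Delta=\{(i,j)\in\mathbb{Z}_{\ge0}^2: i+j\le N-1\}$. A \emph{Sperner coloring} is a map $c\colon\Delta\to\{0,1,2\}$ that avoids color $1$ where $i=0$, color $2$ where $j=0$, and color $0$ where $i+j=N-1$. A \emph{triangle} consists of two points $(i,j+1)$ and $(i+1,j)$, together with one of $(i,j)$ and $(i+1,j+1)$.

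\begin{lemma}[Friedl, Ivanyos, Santha, and Verhoeven~\cite{fisv}]\label{lem:sperner}
Every bounded-error randomized or quantum algorithm needs $N^{\Omega(1)}$ evaluations of a Sperner coloring to find a triangle in $\Delta$ that has all three colors.
\end{lemma}

We extend $c$ to $\{0,\dots,N-1\}^2$ by giving color $1$ to all new points. Color $1$ is then still avoided where $i=0$, and color $2$ where $j=0$. Color $0$ occurs only where $i+j\le N-2$. The network has four groups of gates.

\begin{enumerate}
\item Two affine \emph{update gates}, whose functions we give last.
\item For each update gate, a chain of $k$ affine gates, each of which copies the value of its predecessor. Let $\xi_1$ and $\xi_2$ be the values at the ends of the two chains. For $r=1,\dots,9$, the $r$-th \emph{sample} is the point
\[
P_r=\Bigl((N-1)\xi_1+\tfrac r{10},\;\;(N-1)\xi_2+1-\tfrac r{10}\Bigr)\in(0,N)^2.
\]
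\item For each of the $18$ coordinates $\rho$ of the samples, $k$ affine \emph{digit gates} with values $d_{k-1},\dots,d_0$ given by
\[
d_l=\clip\Bigl(1+20\Bigl(\rho-2^l-\sum_{h>l}2^hd_h\Bigr)\Bigr).
\]
\item For each sample $r$ and color $a$, an oracle gate with value $o_{r,a}$. Its inputs are the $2k$ digit gates of the sample. Its Boolean function tests whether the grid point with these binary digits has color $a$.
\end{enumerate}
For $a=1,2$, the $a$-th update gate has the affine function $\xi_a+D_a$, where $D_a=\sum_{r=1}^9(o_{r,0}-o_{r,a})$. Only the Boolean functions depend on $c$.

\begin{lemma}\label{lem:network}
At every fixed point of this network, three of the points $\lfloor P_r\rfloor$ form a triangle in $\Delta$ that has all three colors.
\end{lemma}
\begin{proof}
Call a sample \emph{good} if both its coordinates have fractional part at most $19/20$. In each coordinate, the fractional parts of the nine samples are at least $1/10$ apart. So at least seven samples are good.

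Let $\rho$ be a coordinate of a good sample. We show by downward induction on $l$ that $d_l$ is the $l$-th binary digit of $\lfloor\rho\rfloor$. If this digit is $1$, then $\rho-\sum_{h>l}2^hd_h\ge2^l$, so $d_l=1$. If it is $0$, then $\rho-\sum_{h>l}2^hd_h\le2^l-1/20$, so $d_l=0$. Consequently, for a good sample, $o_{r,a}$ indicates whether $c(\lfloor P_r\rfloor)=a$.

Let $n_a$ be the number of good samples of color $a$. For $a\in\{1,2\}$, we have $|D_a-(n_0-n_a)|\le2$ and $\xi_a=\clip(\xi_a+D_a)$. If $n_0-n_a>2$, then $D_a>0$ and thus $\xi_a=1$. All points $\lfloor P_r\rfloor$ then have $a$-th coordinate $N-1$, which gives the contradiction $n_0=0$. If $n_a-n_0>2$, then $\xi_a=0$ in the same way, which gives the contradiction $n_a=0$. Hence $|n_0-n_1|\le2$ and $|n_0-n_2|\le2$. If one of the three numbers were zero, their sum would be at most $6$. So all three colors occur.

As $r$ grows, the first coordinate of $\lfloor P_r\rfloor$ increases at most once and the second decreases at most once, each by $1$. Three distinct points of this sequence therefore form a triangle. Its vertex of color $0$ has coordinate sum at most $N-2$, so the triangle lies in $\Delta$.
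\end{proof}

\begin{theorem}\label{thm:main}
For every $k\ge1$ and $n=202k+58$, there is an integer matrix $M$ of order $n$ with the following properties.
\begin{enumerate}
\item[(a)] $\M(M)$ is strictly semimonotone, so the \OMCP{} has a solution in each of its extensions.
\item[(b)] $M$ differs from a unit lower triangular matrix in only two rows, and all but a $2^{-\Omega(n)}$ fraction of its principal minors equal $1$.
\item[(c)] Every bounded-error randomized or quantum algorithm that solves the \OMCP{} on all non-degenerate extensions of $\M(M)$ makes $2^{\Omega(n)}$ queries to the circuit oracle.
\end{enumerate}
\end{theorem}
\begin{proof}
The network has $20k+29$ gates and $54k$ wires. The matrix $M$ of Section~\ref{sec:glue} thus has order $2(20k+29)+3\cdot54k=n$. Part (a) follows from Lemmas~\ref{lem:semi} and~\ref{lem:lemke}.

For (b), order the gates as they are listed above. Within a gate $i$, put the indices of its wires first, then $i'$, and then $i$. Each component of $L$ then depends only on earlier variables, except for $L_{i'}$ at the two update gates. This proves the first claim. Moreover, $M$ has unit diagonal, and every directed cycle of non-zero off-diagonal entries passes through all $2k$ indices of one of the two chains. A principal minor whose index set contains neither chain is therefore $1$. This leaves a fraction of at most $2\cdot4^{-k}$.

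For (c), take an algorithm that makes $Q$ queries. Given a Sperner coloring, we run it on the extension $\EM_F$ of Theorem~\ref{thm:simulation}. There are $27$ oracle gates, and an evaluation of one of their functions costs one evaluation of the coloring. By Theorem~\ref{thm:simulation} and Lemma~\ref{lem:network}, we find a triangle with all three colors after $O(nQ+1)$ evaluations. Lemma~\ref{lem:sperner} gives $nQ+1=2^{\Omega(k)}$.
\end{proof}

Part (c) is tight up to the constant in the exponent, since by Lemma~\ref{lem:lemke} it suffices to try all $2^n$ complementary sets of size $n$.

\subsection{Real Right-Hand Sides and P-Matrices}
The lower bound cannot be obtained from LCPs with the matrix $M$. This follows from a standard cutting plane argument.

\begin{lemma}\label{lem:real}
Let $M$ be a known strictly semimonotone matrix of order $n$. If the extension of $\M(M)$ is given by an unknown real vector $-b$, then $O(n^3)$ queries suffice to solve the \OMCP.
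\end{lemma}
\begin{proof}
The columns of $[I,\,-M]$ span at most $4^n$ hyperplanes, whose arrangement has $2^{O(n^2)}$ faces. The extension depends only on the face that contains $b$, so we keep one candidate for $b$ from each face. By the centerpoint theorem, there is a point $p$ such that every closed halfspace containing $p$ contains at least a $1/(n+1)$ fraction of the remaining candidates. By Lemma~\ref{lem:lemke}, some complementary basis $B$ has $y^{B,e}\cdot p\ge0$ for all $e\in B$. We query $(B,q)$. If the answer is not a solution, then $y^{B,e}\cdot b<0$ for some $e$, and we discard all candidates $b'$ with $y^{B,e}\cdot b'\ge0$. The true candidate is never discarded, so this happens $O(n^3)$ times.
\end{proof}

Theorem~\ref{thm:simulation} also produces extensions of P-matroids, for example when the network is acyclic. In that case, however, the Boolean functions cannot hide the solution. The argument is that of Blum and Impagliazzo~\cite{bi}.

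\begin{lemma}\label{lem:limit}
Suppose that the matrix $M$ of a network with $G$ oracle gates is a P-matrix. Then the \OMCP{} on $\EM_F$ can be solved with at most $G^2$ evaluations of the functions $F_g$.
\end{lemma}
\begin{proof}
By the proof of Theorem~\ref{thm:simulation}, whether a complementary basis $B$ gives a solution depends on one value of each $F_g$, at an input determined by $B$. A \emph{certificate} is a basis together with $G$ such values that make it a solution. Solutions are unique for every $F$~\cite{todd}, so any two certificates contradict each other on some value.

We repeatedly pick a certificate that is not yet refuted and check its $G$ values. Unless it is correct, this confirms a previously unknown value of every certificate that survives. After $G$ rounds, the surviving certificate is fully confirmed.
\end{proof}

\section{The Search Problem Complexity of \POMCP}\label{sec:total}
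Borzechowski and Weber~\cite{bw} define \textsc{Total-P-OMCP} as the problem of finding a solution of the \OMCP{} or one of the following violations.
\begin{itemize}
\item[(MV1)] A sign-reversing circuit of $\M$.
\item[(MV2)] A complementary subset of $S\cup T$ of size $n$ that is not a basis.
\item[(MV3)] Two distinct complementary circuits $X,Y$ of $\EM$ with $X_q=Y_q=+$, such that $X_{s_i}Y_{t_i}\ge0$ and $X_{t_i}Y_{s_i}\ge0$ for all $i$.
\end{itemize}
They prove that this problem lies in \UEOPL. As noted in~\cite{bw,ueopl}, the complexity of such a problem may depend on the violations that are allowed. We consider two smaller sets of violations.

\begin{definition}
In \textsc{Reversal-P-OMCP}, the task is to solve the \OMCP, to report correctly that $S$ is not a basis, or to find a sign-reversing circuit. \textsc{Ray-P-OMCP} is the same problem, except that the sign-reversing circuit must be semipositive.
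\end{definition}

Both problems are total by Lemma~\ref{lem:lemke}, and on P-matroids both coincide with the \POMCP. The instances of Theorem~\ref{thm:main} have no violations in the sense of the second problem.

\begin{corollary}
\textsc{Ray-P-OMCP} requires $2^{\Omega(n)}$ queries to the circuit oracle.
\end{corollary}

The violations of the first problem are exactly the ways in which the definition of a P-matroid can fail. We show that they suffice to replace (MV2) and (MV3).

\begin{theorem}\label{thm:convert}
Suppose that $S$ is a basis. From a violation of type \emph{(MV2)} or \emph{(MV3)}, a sign-reversing circuit can be computed in polynomial time with $O(n^2)$ queries.
\end{theorem}
\begin{proof}
\emph{A violation of type (MV2).} We walk from $S$ to the given set, exchanging the two elements of one pair in each step. At some step we pass from a basis $B$ to a set $(B\setminus\{e\})\cup\{f\}$ that is not a basis. Then $C(B,f)$ is zero on $e$. It is thus complementary, and hence sign-reversing.

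\medskip\noindent
\emph{A violation of type (MV3).} Name the elements of the $i$-th pair $e_i$ and $\bar e_i$, in such a way that $X$ is zero on every $\bar e_i$. Let $J=\{i:Y_{\bar e_i}\ne0\}$, and let $\tau_i=Y_{\bar e_i}$ for $i\in J$. The condition in (MV3) says that
\begin{equation}\label{eq:X}
X_{e_i}\ne-\tau_i\qquad\text{for all } i\in J.
\end{equation}
Let $B_0=\{e_1,\dots,e_n\}$ and $B=\{e_i:i\notin J\}\cup\{\bar e_i:i\in J\}$. By the first part, we may assume that both sets are bases. Then $X=C(B_0,q)$ and $Y=C(B,q)$.

Call a circuit $Z$ \emph{$J$-admissible} if $Z_{\bar e_i}=0$ for all $i\notin J$, while $Z_{\bar e_i}\in\{0,\tau_i\}$ and $Z_{e_i}\in\{0,-\tau_i\}$ for all $i\in J$. A $J$-admissible circuit that does not contain $q$ is sign-reversing. We will change the basis $B$ and shrink $J$ while keeping the following invariant, which holds at the start:
\[
B\subseteq B_0\cup\{\bar e_i:i\in J\},\qquad C(B,q)\text{ is $J$-admissible},\qquad C(B,q)\ne X.
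\]

If $\bar e_j\notin B$ for some $j\in J$, we delete $j$ from $J$. This preserves the invariant.

Otherwise, we attempt a pivot. The invariant implies $B\ne B_0$, so there is an element $e_i\notin B$. We choose one with $i\notin J$ if possible. Let $W=\pm C(B,e_i)$, with the sign chosen such that $W_{e_i}=-\tau_i$ if $i\in J$, and such that $W_{e_i}\ne X_{e_i}$ if $i\notin J$. By \eqref{eq:X}, we have $W_{e_i}\neq X_{e_i}$ in both cases. If $W$ is $J$-admissible, we output it and stop.

If it is not, then $W$ breaks one of the sign conditions on $R=B\cap\{e_j,\bar e_j:j\in J\}$. By Lemma~\ref{lem:ratio}, we can exchange an element of $R$ for $e_i$ so that the new basis $B'$ has a $J$-admissible circuit $Z=C(B',q)$ with $Z_{e_i}\in\{0,W_{e_i}\}$. We find this element with at most $n$ queries. If $Z_{e_i}=W_{e_i}$, then $Z\ne X$ by the choice of $W$. If $Z_{e_i}=0$, then $Z=C(B,q)\ne X$. So we can replace $B$ by $B'$ and keep the invariant.

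It remains to count the pivots. An element $e_i$ with $i\notin J$ never leaves the basis, so at most $n$ pivots bring in such an element. A pivot with $i\in J$ is made only when $B=\{e_j:j\notin J\}\cup\{\bar e_j:j\in J\}$. It removes some $\bar e_j$ from the basis and is followed by a deletion from $J$, so there are at most $n$ of these pivots as well. The procedure thus stops after at most $2n$ pivots, and it can stop only with a sign-reversing circuit.
\end{proof}

\begin{corollary}
\textsc{Reversal-P-OMCP} is polynomial-time equivalent to \textsc{Total-P-OMCP}. In particular, it lies in \UEOPL.
\end{corollary}
\begin{proof}
Every answer to the first problem is an answer to the second. For the converse, we test whether $S$ is a basis and apply Theorem~\ref{thm:convert}.
\end{proof}

Whether \textsc{Reversal-P-OMCP} or the promise problem \POMCP{} needs superpolynomially many queries remains open.

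\end{document}
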